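# Finite-Budget Limits of Uncertainty Sampling for Approximately Bandlimited Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uncertainty sampling under a Gaussian prior with a Butterworth spectrum is a simple way to sample a graph signal, but its consistency guarantee does not say how many samples a better rule could save. In this paper, we study this question for signals drawn from the prior, with uncertainty sampling run at the true hyperparameters. For the mean square error at the worst vertex, we prove a lower bound on all sequential strategies. On every weighted graph and at every noise level, any error attainable with $m$ samples is attained up to a factor $1+\epsilon$ by uncertainty sampling with $cm$ samples, where $c$ depends only on $\epsilon$ and the filter order $n$. The proof bounds determinants of the prior covariance by products of its Kolmogorov widths, with no assumption on geometry or spectral decay. For the error averaged over vertices, the answer is different. On connected unweighted graphs with $N\ge2m$ vertices and bounded degree, and for $n\ge1/2$, the error after $4m$ steps is at most a constant times the sum of the noise variance and $(N/m)^{1-1/(4n)}$ times the best $m$-sample error. An example shows that this exponent is sharp.

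**Keywords:** graph signal; sequential sampling; lower bound; Kolmogorov width

## 1. Introduction

Measurements on a network can be treated as a signal on a graph, with the Laplacian eigenvalues in the role of frequencies [1]. When measurements are costly, one must decide which vertices to observe. The usual guide is that most of the signal energy lies at low frequencies [2,3].

Lin et al. [4] express this assumption through a Gaussian prior whose spectrum is a Butterworth filter of order $n$. They estimate its hyperparameters by expectation maximization (EM) and select vertices by uncertainty sampling (US), which observes where the posterior variance is largest. They prove consistency under conditions on the estimates. In their simulations, the error approaches that of US with the true hyperparameters. This leaves open how far that oracle is from the best possible strategy.

Near-optimality guarantees on graphs usually concern a different greedy rule, which maximizes the decrease in total error. They rely on supermodularity for Gaussian free fields [5,6], or on approximate supermodularity for bandlimited signals [7].

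Noiseless US has been studied as the greedy algorithm for reduced bases. Let $V_m$ be its largest variance after $m$ steps, and let $\delta_m$ be the least value attainable by $m$ arbitrary linear measurements. Binev et al. [8] prove $V_m\le4^{m+1}\delta_m/3$, and DeVore et al. [9] prove $V_{2m}\le2\sqrt{V_0\delta_m}$. Related arguments transfer decay rates of widths or singular values to greedy designs [10–12]. None of these bounds keeps $V_{2m}/\delta_m$ bounded when the widths drop irregularly, as they do on graphs with clusters at many scales. Determinant maximization gives subsets that compete with the widths [13], but that result does not cover the greedy rule.

In this work, we prove that under the Butterworth prior, oracle US satisfies
$$V_{2m}\le C_n(\delta_m+\sigma^2)$$
on every weighted graph, where $\sigma^2$ is the noise variance and $C_n$ depends only on $n$. We deduce that, for the worst-vertex error and up to a factor $1+\epsilon$, no sequential strategy saves more than a constant factor in samples. For the average error on unweighted graphs of bounded degree and $n\ge1/2$, we determine the sharp power of $N/m$ that US can lose, apart from a noise term.

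Section 2 describes the model, and Section 3 the sampling rule. Section 4 states the bounds, Section 5 gives the example, and Section 6 concludes. Proofs are in the appendices.

We write $e_y$ for a coordinate vector, $\preceq$ for the semidefinite order, and $\ln_+=\max\{\ln,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $n$, unless stated otherwise.

## 2. System Model

### 2.1. Preliminaries

The graph is connected and undirected, with nonnegative edge weights and a vertex set $\mathcal V$ of size $N$. Its combinatorial Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\phi_1,\dots,\phi_N$.

### 2.2. Signal Prior

Following [4], the signal has distribution
$$f\sim\mathcal N(0,K),\qquad K=(\alpha I+\gamma L^{2n})^{-1},\tag{1}$$
where $\alpha,\gamma,n$ are positive real numbers. Put $\|\zeta\|_K^2=\zeta^TK\zeta$. The squared Kolmogorov widths of the prior are
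$$\delta_m=\min_{\dim\mathcal W\le m}\ \max_{y\in\mathcal V}\ \operatorname{dist}_K(e_y,\mathcal W)^2.\tag{2}$$
The squared distance in (2) is the posterior variance at $y$ after observing $w^Tf$ exactly for all $w\in\mathcal W$.

### 2.3. Observation Model

At step $t$, a vertex $s_t$ is chosen, and $f(s_t)$ is observed with independent Gaussian noise of variance $\sigma^2=1/\beta$. Repeated vertices are allowed. The choice may depend on earlier observations and on independent randomness. If $\Psi_t$ has rows $e_{s_1}^T,\dots,e_{s_t}^T$, the posterior is Gaussian with covariance
$$C_t=(K^{-1}+\beta\Psi_t^T\Psi_t)^{-1}.\tag{3}$$

### 2.4. Problem Formulation

The best worst-vertex and average errors with $m$ samples are
$$V_m^*=\inf\max_y\mathbb E\big(\hat f(y)-f(y)\big)^2,\qquad E_m^*=\inf\frac1N\mathbb E\|\hat f-f\|_2^2.\tag{4}$$
The infima range over all sequential strategies and estimators, which may know the hyperparameters. We seek lower bounds on these quantities in terms of the errors of US on the same graph.

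## 3. Algorithm

For any sampling sequence, define
$$V_t=\max_yC_t(y,y),\qquad E_t=\frac1N\operatorname{tr}C_t,\qquad P_t=V_t+\sigma^2.$$
Oracle US chooses
$$s_{t+1}\in\arg\max_yC_t(y,y),\qquad t\ge0,\tag{5}$$
with ties broken by any fixed rule. Its sequence is deterministic, so $V_t$ and $E_t$ are the errors of its posterior mean.

The algorithm of [4] starts at an arbitrary vertex and uses estimated hyperparameters in (3). To cover such sequences, define the selection loss
$$\Lambda_T=\sum_{t=0}^{T-1}\ln\frac{P_t}{C_t(s_{t+1},s_{t+1})+\sigma^2}.\tag{6}$$
Oracle US has $\Lambda_T=0$. If all three estimates at a step are within a factor $\kappa$ of the truth, the estimated covariance lies between $C_t/\kappa$ and $\kappa C_t$. Hence
$$C_t(s_{t+1},s_{t+1})\ge V_t/\kappa^2,\tag{7}$$
and that step adds at most $2\ln\kappa$ to (6). Any step adds at most $\ln(1+\beta/\alpha)$.

## 4. Finite-Budget Analysis

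We first bound the information that any design can collect.

**Lemma 1.** *For each $n>0$ there is a constant $c_n$ such that the following holds for every graph and all $\alpha,\gamma>0$. If $m\ge1$, $\tau>0$ and $\delta_m\le\tau$, then every nonnegative diagonal matrix $M$ satisfies*
$$\ln\det(I+KM)\le\sum_{i=0}^{m-1}\ln_+\frac{\delta_i}{\tau}+c_n\,(m+\tau\operatorname{tr}M).\tag{8}$$

The proof is in Appendix A. The coefficient of the sum is exactly one. This allows the information collected in the first $m$ steps of US to cancel the sum, however widely the $\delta_i$ are spread. Two consequences follow.

**Corollary 1.** *For every sampling sequence and all $T>m\ge1$,*
$$P_T\le(\delta_m+\sigma^2)\exp\frac{c_n(m+T)+\Lambda_T}{T-m}.$$
*In particular, oracle US satisfies $P_{2m}\le e^{3c_n}(\delta_m+\sigma^2)$.*

**Corollary 2.** *The first $m$ vertices of oracle US maximize $\det(\Psi_mK\Psi_m^T+\sigma^2I)$ up to a factor $e^{2c_nm}$.*

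For comparison, the classical guarantee for greedy determinant maximization with an arbitrary covariance is $(m!)^2$ [14].

Corollary 1 also applies to each run of the algorithm of [4]. If (7) fails at no more than $b$ of the first $2m$ steps, then
$$P_{2m}\le e^{3c_n}\kappa^4(1+\beta/\alpha)^{b/m}(\delta_m+\sigma^2).$$
This bounds the true posterior variance left by the selected vertices. We do not prove that EM produces accurate estimates.

We can now state the main lower bound, which has no additive noise term.

**Theorem 1.** *For each $n>0$ and $\epsilon\in(0,1]$ there is a constant $c(n,\epsilon)$ such that, for every graph, all $\alpha,\gamma,\beta>0$ and all $m\ge1$, oracle US satisfies*
$$V_m^*\ge\frac{V_T}{1+\epsilon}\qquad\text{whenever }T\ge c(n,\epsilon)\,m.$$

The corollaries and Theorem 1 are proved in Appendix B. For the average error, Appendix C proves the following.

**Theorem 2.** *Let $n>1/4$. Suppose that the graph has unit edge weights, maximum degree at most $d$, and $N\ge2m$. Then oracle US satisfies*
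$$E_{4m}\le c'(n,d)\left[(N/m)^{1-1/(4n)}E_m^*+\sigma^2\right],\tag{9}$$
*where $c'(n,d)$ depends only on $n$ and $d$.*

## 5. A Worst-Case Example

US can spend its budget on a few vertices of high variance while a large cluster with somewhat smaller variance dominates the total error. The following graph makes this loss as large as (9) allows.

Fix $n\ge1/2$, a budget $T\ge1$, a small $\eta\in(0,1)$ and a large integer $\ell$. Put $r=\lceil\eta\ell\rceil$, and let $S$ be the least even integer at least $T\ell^{4n}$. For all large even $S$, there is a cubic graph on $S$ vertices whose spectral gap exceeds an absolute constant, by [15] and Cheeger's inequality. Take four copies $\mathcal X_0,\dots,\mathcal X_3$ of it, and add paths as follows.

- Hang $T$ paths of $\ell$ vertices from distinct vertices of $\mathcal X_0$. Call the result $\mathcal P_0$.
- For $i=1,2,3$, hang one path of $r$ vertices from the same position in $\mathcal X_i$. Call the result $\mathcal P_i$.
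- Join the free ends of these last three paths to one vertex of $\mathcal X_0$.

All weights are one, the maximum degree is at most 7, and $N\asymp T\ell^{4n}$. Set
$$\beta=\gamma=1,\qquad \alpha^{-1}=\eta^{2n}\ell^{4n-1}S.\tag{10}$$

**Theorem 3.** *For $n\ge1/2$ and $\kappa\ge1$, there are $\eta,c,\ell_0>0$, depending only on $n$ and $\kappa$, such that the following holds for all $T\ge1$ and $\ell\ge\ell_0$. The graph above has $E_4^*\lesssim1$. However, every sequence that satisfies (7) for $1\le t<T$, whatever its first vertex, has*
$$E_T\ge c\,(N/T)^{1-1/(4n)}.$$

The proof is in Appendix D. Taking $T=4m$ with $m\ge4$ shows that the exponent in (9) cannot be lowered. The same holds with any fixed multiple of $m$ in place of $4m$. For the orders $n=1/2,1,2$ used in [4], the exponents are $1/2$, $3/4$ and $7/8$.

## 6. Conclusions

At a fixed Butterworth order and fixed relative accuracy, no strategy improves on oracle US by more than a constant factor in samples when the criterion is the worst-vertex error. For the average error and $n\ge1/2$, four samples can beat $T$ steps of US by the sharp power $(N/T)^{1-1/(4n)}$ on graphs of bounded degree. Our constants are not optimized, and we make no claim uniformly as $n\to\infty$.

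## Appendix A. Proof of Lemma 1

We first reduce the prior variance in the parts of the graph and spectrum where it is large. The cost of this reduction is the sum in (8), up to $O(m)$. We then show that the remaining prior carries little information.

### A.1. Reduction and Filters

Here $\|B\|$ is the largest absolute row sum of $B$. For symmetric $B$, it bounds the operator norms on $\ell_1$, $\ell_2$ and $\ell_\infty$. Absolute values, minima, products of vectors and the relations $\le$, $\lesssim$ are entrywise. A sequence $u=(u_j)_{j\in\mathbb Z}$ of vectors is viewed as a function on $\mathcal V\times\mathbb Z$, and $u(\Omega)$ denotes its sum over a set $\Omega$.

The matrix $A=(\alpha^{1/(2n)}I+\gamma^{1/(2n)}L)/2$ satisfies $K\preceq A^{-2n}\preceq2^{2n+1}K$. It therefore suffices to prove (8) for $A^{-2n}$, with $\tau$ replaced by $2^{2n+1}\tau$. After rescaling $A$ and $M$, we may assume $K=A^{-2n}$ and $\tau=1$. Fix a space $\mathcal W$ attaining $\delta_m$. By the triangle inequality,
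$$\operatorname{dist}_K(\zeta,\mathcal W)\le\|\zeta\|_1\quad\text{for all }\zeta.\tag{A1}$$

Put $k=\lfloor2n\rfloor+1$, $\omega_j=2^{-2nj}$, $G(s)=(I+sA)^{-1}$ and $G_j=G(2^j)$. We also regard $\omega_j$ as a constant vector. The matrices $e^{-xA}$, $x\ge0$, are nonnegative with norm at most one, and
$$G(s)^b=\frac1{\Gamma(b)s^b}\int_0^\infty x^{b-1}e^{-x/s}e^{-xA}\,dx\qquad(b>0).$$
Thus $G(s)^b$ is nonnegative with norm at most one, and $G(s)\le2G_j$ for $2^{j-1}<s\le2^j$. Any fixed function with absolutely summable Taylor coefficients has bounded norm when evaluated at $G(s)$. This covers $(1-x)^b$ for $b>0$ and rational functions whose only pole is $2$.

Direct computation gives
$$G_jG_i^{-1}-G_j=G_jG_i^{-1}(I-G_i)=2^{i-j}(I-G_j).\tag{A2}$$
Define
$$\Delta_j=(I-G_j)G_j^k,\qquad\Theta_j=(I-G_j)^kG_j^k,\qquad Q_j=G_{j+1}^kG_j^{-k}=(2I-G_j)^{-k}.$$
The matrix $Q_j$ is a power series in $G_j$ whose coefficients are all positive and sum to one. In particular, $Q_j\ge0$ and $\|Q_j\|\le1$. Applying (A2) once or $k$ times yields
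$$\|\Theta_j\Theta_i\|\lesssim\|\Delta_j\Theta_i\|\lesssim\min\{2^{j-i},2^{k(i-j)}\}.\tag{A3}$$
Summing over $j$ at each eigenvalue of $A$ gives
$$\sum_j\omega_j^{-1}\|\Theta_j\zeta\|_2^2\le\sum_j\omega_j^{-1}\|G_j^k\zeta\|_2^2\lesssim\|\zeta\|_K^2.\tag{A4}$$

Let $\varphi(x)$ be proportional to $\int_0^x(u(1-u))^{4k-1}du$, with $\varphi(1)=1$. Then
$$\varphi(x)-\varphi\big(x/(2-x)\big)=x^{4k}(1-x)^{4k}\psi(x),$$
where $\psi$ is rational and its only pole is $2$. Telescoping $\varphi(G_i)-\varphi(G_{i+1})$ gives
$$I=\sum_i\Theta_i^4\,\psi(G_i).\tag{A5}$$

Finally, for positive weights $\rho$, put $\|u\|_\rho^2=\sum_{j,z}u_j(z)^2/\rho_j(z)$. Let $\Pi$ be an orthogonal projection of rank at most $m$ in this Hilbert space. Its *leverage* $h$ is its diagonal in the normalized coordinate basis. Then
$$\|h\|_1\le m,\qquad|\Pi u|\le\sqrt{h\rho}\,\|u\|_\rho,\qquad\|\Pi u\|_\rho^2\le h(\operatorname{supp}u)\,\|u\|_\rho^2.\tag{A6}$$
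The second bound is Cauchy–Schwarz. The third bounds the norm of a principal submatrix of $\Pi$ by its trace.

### A.2. An Envelope for the Filters

**Lemma A1.** *There is a sequence $\nu\ge0$ with $\|\nu\|_1\lesssim m$ such that $|\Delta_j\zeta|\lesssim\|\zeta\|_1(\omega_j+\nu_j)$ for all $j$ and $\zeta$.*

**Proof.** For a small $\eta>0$, to be chosen below, set
$$\rho_j=\eta^{-2}\omega_j+\max_y|\Delta_je_y|.$$
Then $|\Theta_j\zeta|\lesssim\|\zeta\|_1\rho_j$ for all $\zeta$. Define $U\zeta=(\Theta_j\zeta)_j$. By (A4), $\|U\zeta\|_\rho\lesssim\eta\|\zeta\|_K$. Let $\Pi$ project onto $U\mathcal W$, with leverage $h$.

Fix $i$ and $y$, and take $\zeta=\Theta_ie_y$. By (A3),
$$\|U\zeta\|_\rho^2\lesssim\sum_j\|\Theta_j\zeta\|_1\lesssim1.$$
Write $U\zeta=w+w'$ with $w=\Pi U\zeta$. By (A6) and (A1),
$$|w_i|\lesssim\sqrt{h_i\rho_i}\le\eta\rho_i+h_i/\eta,\qquad\|w'\|_\rho\lesssim\eta.$$
Since $|\Theta_i(z,x)|\lesssim\rho_i(z)$, Cauchy–Schwarz gives
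$$|\Theta_iw'_i|(z)\lesssim\eta\Big(\sum_x\Theta_i(z,x)^2\rho_i(x)\Big)^{1/2}\lesssim\eta\sqrt{\rho_i(z)\,(|\Theta_i|\rho_i)(z)}.$$
As $\Theta_i^3e_y=\Theta_i(w_i+w'_i)$, we obtain, uniformly in $y$,
$$|\Theta_i^3e_y|\lesssim(I+|\Theta_i|)(\eta\rho_i+h_i/\eta).$$
Inserting (A5) into $\Delta_je_y$ now gives
$$\rho\le\eta^{-2}\omega+\mathcal M(\eta\rho+h/\eta),\tag{A7}$$
where, for a suitable constant $C$,
$$(\mathcal Mu)_j=C\sum_i|\Delta_j\Theta_i\psi(G_i)|\,(I+|\Theta_i|)u_i.$$
The operator $\mathcal M$ is positive. By (A3) and $k>2n$, there is $C_1\ge1$, independent of $\eta$, such that $\|\mathcal Mu\|_1\le C_1\|u\|_1$ and $\mathcal M\omega\le C_1\omega$.

Choose $\eta=1/(2C_1)$ and $\nu=(\rho-2\eta^{-2}\omega)_+$. Substituting $\rho\le2\eta^{-2}\omega+\nu$ on the right of (A7) yields $\nu\le\eta\mathcal M\nu+\mathcal Mh/\eta$. Therefore
$$\|\nu\|_1\le\tfrac12\|\nu\|_1+C_1m/\eta.$$
The norm $\|\nu\|_1$ is finite because $\Delta_j$ decays geometrically as $j\to\pm\infty$. The lemma follows. $\square$

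From now on, $\rho=\omega+\nu$.

### A.3. Reducing the Prior

Put $\Xi(s)=(I-G(s))^kG(s)^{2k}$. A change of variables at each eigenvalue shows that $K=c_0\int_0^\infty s^{2n}\Xi(s)^2\,ds/s$, where $c_0$ depends only on $n$. For $2^{j-1}<s\le2^j$, let $g(s,z)=1+s^{2n}\nu_j(z)$. Define
$$K_1=c_0\int_0^\infty s^{2n}\,\Xi(s)\operatorname{diag}\big(1/g(s,\cdot)\big)\,\Xi(s)\,\frac{ds}s.$$
Clearly $0\prec K_1\preceq K$.

**Lemma A2.** *We have $\ln(\det K/\det K_1)\le\sum_{i<m}\ln_+\delta_i+Cm$, where $C$ depends only on $n$.*

**Proof.** Write $\iint$ for $\sum_z\int_0^\infty ds/s$. Put $b(s,z)=\sqrt{c_0}(sA)^n\Xi(s)e_z$ and $a=\|b\|_2^2$. Then
$$\iint bb^T=I,\qquad\iint bb^T/g=K^{-1/2}K_1K^{-1/2}.$$
For each unit eigenvector $v$ of the second matrix, $(v^Tb)^2$ is a probability density. Applying Jensen's inequality and summing over an eigenbasis gives
$$\ln(\det K/\det K_1)\le\iint a\ln g.\tag{A8}$$

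We have $b=s^{-n}K^{1/2}\zeta$, where
$$\zeta=\sqrt{c_0}\,(I-G(s))^{k+2n}G(s)^{2k-2n}e_z$$
satisfies $\|\zeta\|_1^2\le C_2$. Put $a_0=C_2s^{-2n}$.

For $R\ge1$, let $m(R)$ count the indices $i<m$ with $\delta_i>R$. Then $\delta_{m(R)}\le R$. Hence some orthogonal projection $\Pi$ of rank at most $m(R)$ satisfies $\|(I-\Pi)b\|_2^2\le Ra_0$ for all $s,z$. Consequently,
$$\iint(a-Ra_0)_+\le\iint\|\Pi b\|_2^2\le m(R).$$
Integrate this against $dR/R$ over $R\ge1$, and add the inequality at $R=1$. The result is
$$\iint a\ln_+(a/a_0)\le\sum_{i<m}\ln_+\delta_i+m.$$
With $a_1=\max\{a,a_0\}$, we have $g\le(a_1/a_0)(1+C_2\nu_j/a_1)$. Thus
$$a\ln g\le a\ln_+(a/a_0)+C_2\nu_j.$$
Substituting into (A8) and using $\|\nu\|_1\lesssim m$ finishes the proof. $\square$

We next split $K_1$ by scale. For $2^{j-1}<s\le2^j$, put
$$X=G(s)G_j^{-1}=G(s)+(2^j/s)(I-G(s)).$$
Then
$$B(s):=G_j^{-k}\Xi(s)=X^k(I-G(s))^kG(s)^k=(s/2^j)^kX^{3k}\Theta_j.$$
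The middle expression is a polynomial in $G(s)$ with bounded degree and coefficients, so $|B(s)|\lesssim Q_j$. The last expression and Lemma A1 give $|B(s)\zeta|\lesssim\|\zeta\|_1\rho_j$. Also, $s^{2n}/g\le1/\rho_j$. Hence
$$K_1=\sum_jG_j^k\Sigma_jG_j^k,\qquad\Sigma_j=c_0\int_{2^{j-1}}^{2^j}B(s)\operatorname{diag}(s^{2n}/g)B(s)\,\frac{ds}s,$$
and every vector $p\ge0$ with $\|p\|_1\le1$ satisfies
$$p^T\Sigma_jp\lesssim\sum_z\frac{\min\{(Q_jp)(z),\rho_j(z)\}^2}{\rho_j(z)}.\tag{A9}$$

### A.4. Variance along a Killed Walk

For a finitely supported sequence $p$, define its sources by $(\partial p)_j=p_j-Q_{j-1}p_{j-1}$. They determine it through
$$p_j=\sum_{i\le j}G_j^kG_i^{-k}(\partial p)_i.\tag{A10}$$

Let $\Omega\subset\mathcal V\times\mathbb Z$ be finite, with slices $\Omega_j$, and let $(z_0,j_0)\in\Omega$. The *killed walk* from this point is the sequence with $p_j=0$ for $j<j_0$ and
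$$p_{j_0}=e_{z_0},\qquad p_{j+1}=1_{\Omega_{j+1}}Q_jp_j\quad(j\ge j_0).$$
It satisfies $\|p_j\|_1\le1$. Its sources are a unit mass at the starting point and a negative part of mass at most one, supported outside $\Omega$.

**Lemma A3.** *There is a sequence $H\ge0$ with $\|H\|_1\lesssim m$ such that, for every finite $\Omega$ and every killed walk in it,*
$$\sum_jp_j^T\Sigma_jp_j\lesssim1+H(\Omega).$$

**Proof.** Put $U'\zeta=(G_j^k\zeta)_j$. Let $h'$ be the leverage of the projection onto $U'\mathcal W$ in the norm $\|\cdot\|_\omega$. Set $H_j=\nu_{j-1}+\nu_j+h'_j$ and $Z=1+H(\Omega)$.

*Step 1: the walk rarely exceeds a multiple of $\omega$.* By (A2), $\|G_j^kG_i^{-k}-G_j^k\|\lesssim2^{i-j}$ for $i\le j$. Thus (A10) gives
$$p_j=G_j^k\zeta_j+w_j,\qquad\|\zeta_j\|_1\le2,\qquad\|w\|_1\lesssim1,$$
where $\zeta_j=\sum_{i\le j}(\partial p)_i$. The matrix $(I-Q_j)G_j^k$ equals $\Delta_j$ times a fixed rational function of $G_j$ whose only pole is $2$. Lemma A1 therefore yields
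$$p_j-p_{j+1}=(I-Q_j)p_j-(\partial p)_{j+1}\le C(\omega_j+\nu_j)+w'_j,$$
with $w'\ge0$ and $\|w'\|_1\lesssim1$.

Outside $\Omega_j$ the left side is nonpositive, so we may replace $\nu_j$ by $\nu_j1_{\Omega_j}$. Summing from $j$ upward gives $p_j\le C'\omega_j+b$ for all $j$, with a single vector $b\ge0$ satisfying $\|b\|_1\lesssim Z$. Put $D=C'+1$. If $p_j(z)>D\omega_j$, then $b(z)>\omega_j$. Summing a geometric series at each vertex gives
$$\sum_j\omega_j\,\#\{z:p_j(z)>D\omega_j\}\lesssim Z.\tag{A11}$$

*Step 2: truncation.* Let $q=\min\{p,D\omega\}$. Then $|(\partial q)_j|\le D\omega_{j-1}$, and $\partial q\ge\partial p$ wherever $p\le D\omega$. By (A11), the negative part of $\partial q$ has mass $\lesssim Z$. Since $(I-Q_j)\mathbf1\ge0$ and $q\le p$, its signed sum satisfies
$$\sum_j\mathbf1^T(\partial q)_j=\sum_j\mathbf1^T(I-Q_j)q_j\le\sum_j\mathbf1^T(\partial p)_j\le1.$$
Hence $\|\partial q\|_1\lesssim Z$.

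Now apply (A9) to $p_j$. Outside $\Omega_{j+1}$, the summand is at most $|(\partial p)_{j+1}(z)|$. Inside $\Omega_{j+1}$, it is at most $2\nu_j(z)$ if $\nu_j(z)\ge\omega_j$, and is $\lesssim q_{j+1}(z)^2/\omega_{j+1}$ otherwise. Therefore
$$\sum_jp_j^T\Sigma_jp_j\lesssim Z+\|q\|_\omega^2.\tag{A12}$$

*Step 3: sequences with small sources lie near $U'\mathcal W$.* Suppose that $u$ is finitely supported, $|(\partial u)_j|\le D\omega_{j-1}$ for all $j$, and $\|\partial u\|_1\le3$. We claim that
$$\operatorname{dist}_\omega(u,U'\mathcal W)^2\le C_3\tag{A13}$$
for a constant $C_3\ge1$.

The matrix $\chi_i=G_i^{-k}\big(I-(I-G_i^k)^k\big)$ is a fixed polynomial in $G_i$. Thus $\zeta=\sum_i\chi_i(\partial u)_i$ has $\|\zeta\|_1\lesssim1$. By (A10),
$$u_j-G_j^k\zeta=\sum_{i\le j}G_j^kG_i^{-k}(I-G_i^k)^k(\partial u)_i-\sum_{i>j}G_j^k\chi_i(\partial u)_i.$$
By (A2), the matrices in the first sum have norm $\lesssim2^{k(i-j)}$. Those in the second have bounded norm. Since $k>2n$,
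$$\omega_j^{-1/2}\|u_j-G_j^k\zeta\|_2\lesssim\sum_i2^{-n|i-j|}\,\omega_i^{-1/2}\|(\partial u)_i\|_2.$$
Young's convolution inequality gives
$$\|u-U'\zeta\|_\omega^2\lesssim\|\partial u\|_\omega^2\lesssim\|\partial u\|_1\le3.$$
By (A1) and (A4), $U'\zeta$ is within a bounded distance of $U'\mathcal W$. This proves (A13).

*Step 4: counting.* Each level contributes at most $D$ to $\|q\|_\omega^2$. Cut the levels into consecutive intervals that each contribute between $2C_3$ and $2C_3+D$, leaving a remainder below $2C_3$. By Step 2, all but $O(Z)$ of the intervals carry at most unit mass of $|\partial q|$.

Let $u$ be the restriction of $q$ to such an interval. Restriction creates two boundary sources, each of mass at most one and each obeying the entrywise bound in Step 3. Thus (A13) applies, and the projection of $u$ onto $U'\mathcal W$ retains at least half of $\|u\|_\omega^2$. By (A6), $h'(\operatorname{supp}u)\ge1/2$.

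These supports are disjoint subsets of $\Omega$, so there are at most $2h'(\Omega)$ such intervals. Hence $\|q\|_\omega^2\lesssim Z$, and (A12) completes the proof. $\square$

### A.5. Completion of the Proof

Fix $J\ge1$. For $|j|\le J$, take independent vectors $a_j\sim\mathcal N(0,\Sigma_j)$ and define
$$u_{J+1}=0,\qquad u_j=a_j+Q_ju_{j+1}.$$
Then $u_{-J}=G_{-J}^{-k}\sum_{|j|\le J}G_j^ka_j$, whose covariance tends to $K_1$ as $J\to\infty$. Write the whole field on $\mathcal V\times\{-J,\dots,J\}$ as $u=F\xi$, where $\xi$ is standard Gaussian. For $R>0$, put
$$\Phi(R)=\max_{\mu\ge0}\left\{\ln\det\big(I+F^T\operatorname{diag}(\mu)F\big)-R\|\mu\|_1\right\}.$$

Let $\mu$ be a maximizer, $Y=(I+F^T\operatorname{diag}(\mu)F)^{-1}$ and $\widehat C=FYF^T$. The optimality conditions say that $\widehat C(x,x)\le R$, with equality on the support of $\mu$. For $x$ in that support, define $\xi_x=YF^Te_x/R$ and $g_x=F\xi_x$. Since $Y^2\preceq Y$ and $\widehat C\operatorname{diag}(\mu)\widehat C\preceq\widehat C$,
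$$g_x(x)=1,\qquad\|\xi_x\|_2^2\le1/R,\qquad\sum_x\mu(x)g_x^2\le1/R.$$
The sets $\Omega^x=\{g_x\ge1/2\}$ therefore satisfy
$$\sum_x\mu(x)1_{\Omega^x}\le4/R.\tag{A14}$$

Let $p$ be the killed walk from $x$ in $\Omega^x$. Summation by parts gives
$$\sum_jp_j^Ta_j=\sum_j(\partial p)_j^Tu_j.$$
The right side is a linear form in $\xi$. At $\xi=\xi_x$ it is at least $1/2$, because the negative sources have mass at most one and lie where the field is below $1/2$. By Cauchy–Schwarz, its variance is at least $R/4$. That variance equals $\sum_jp_j^T\Sigma_jp_j$.

Lemma A3 now gives $H(\Omega^x)\gtrsim R$ whenever $R\ge R_0$, for a constant $R_0$ depending only on $n$. Summing against $\mu$ and using (A14) yields
$$\|\mu\|_1\lesssim m/R^2\qquad(R\ge R_0).$$
The function $\Phi$ is convex, has subgradient $-\|\mu\|_1$ at $R$, and vanishes for large $R$. Integration gives $\Phi(R_0)\lesssim m$, uniformly in $J$.

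Place the diagonal of $M$ at level $-J$ in the definition of $\Phi(R_0)$, and let $J\to\infty$. We obtain
$$\ln\det(I+K_1M)\lesssim m+\operatorname{tr}M.$$
Finally, $K^{-1}\preceq K_1^{-1}$ implies
$$\det(I+KM)=\det K\,\det(K^{-1}+M)\le\frac{\det K}{\det K_1}\det(I+K_1M).$$
Together with Lemma A2, this proves Lemma 1. $\square$

Several tools above are classical. Equation (A5) is a Calderón reproducing formula, and the reweighting in Lemma A1 is in the spirit of Lewis [16]. Equation (A8) is a Berezin–Lieb inequality [17]. The optimality conditions for $\Phi$ are those of Kiefer and Wolfowitz [18].

## Appendix B. Proofs of the Corollaries and Theorem 1

**Proof of Corollaries 1 and 2.** Put $\tau=\delta_m+\sigma^2$. For any $T\ge m$ samples, apply Lemma 1 with $M=\Psi_T^T\Psi_T/\tau$. Since $\sigma^2\le\tau$,
$$\ln\det(\Psi_TK\Psi_T^T+\sigma^2I)\le\sum_{i<m}\ln\max\{\delta_i,\tau\}+(T-m)\ln\tau+c_n(m+T).$$
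Every sequence has $V_i\ge\delta_i$, so $\max\{\delta_i,\tau\}\le P_i$ for $i<m$. By successive conditioning, the left side equals $\sum_{t<T}\ln P_t-\Lambda_T$. Cancelling the first $m$ terms and using that $P_t$ is nonincreasing proves Corollary 1.

For Corollary 2, take $T=m$ for an arbitrary competing sequence, and bound the right side using the $P_i$ of oracle US. $\square$

**Proof of Theorem 1.** Fix an $m$-sample strategy with worst-vertex error $V$, sampling matrix $\Psi'$ and posterior covariance $C'$. Every diagonal entry of $\mathbb EC'$ is at most $V$. Also, $K-C'$ is positive semidefinite with rank at most $m$.

The matrix $B=I-K^{-1/2}(\mathbb EC')K^{-1/2}$ therefore satisfies $0\preceq B\preceq I$ and $\operatorname{tr}B\le m$. Its spectral projection $\Pi$ for eigenvalues above $1/2$ has rank at most $2m$, and $I-\Pi\preceq2(I-B)$. Hence $\delta_{2m}\le2V$. By Corollary 1, oracle US satisfies
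$$P_{4m}\le C(V+\sigma^2).\tag{A15}$$

*Case 1: $V\ge\sigma^2$.* We use the determinant argument of [9]. Let $Y$ be the covariance of the next $T>m$ observations of US, given its first $4m$. Then
$$\det Y\ge(P_{4m+T})^T,\qquad\operatorname{tr}Y\le TP_{4m}.$$
If $\Psi$ is the sampling matrix of this block, then
$$Y\preceq\Psi C'\Psi^T+\sigma^2I+\Psi(K-C')\Psi^T.$$
The last term has rank at most $m$. Thus the smallest $T-m$ eigenvalues of $Y$ sum to at most $\operatorname{tr}(\Psi C'\Psi^T)+T\sigma^2$. Taking expectations bounds this sum by $T(V+\sigma^2)$. Applying the arithmetic–geometric mean inequality to the two groups of eigenvalues gives
$$P_{4m+T}\le(V+\sigma^2)\Big(\frac{CT}m\Big)^{m/T}\Big(\frac T{T-m}\Big)^{1-m/T}.$$
For $T/m$ large in terms of $n$ and $\epsilon$, this is at most $(1+\epsilon/2)(V+\sigma^2)$. Hence $V_{4m+T}\le(1+\epsilon)V$.

*Case 2: $V<\sigma^2$.* Put $\bar M=\beta\,\mathbb E[\Psi'^T\Psi']$, a diagonal matrix of trace $\beta m$. By convexity of the matrix inverse, the diagonal of $(K^{-1}+\bar M)^{-1}$ is at most $V$.

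Let $t\ge4m$, and suppose that $r_t=V_t/V\ge1$. For $0<a\le1$, the diagonal of $(C_t^{-1}+a\bar M)^{-1}$ is at most $\min\{V_t,V/a\}$. Therefore
$$\ln\det(I+C_t\bar M)=\int_0^1\operatorname{tr}\big[\bar M(C_t^{-1}+a\bar M)^{-1}\big]\,da\le\beta mV(1+\ln r_t).$$
Let $\Psi$ be the sampling matrix of the next $T$ steps, and put $M=\beta\Psi^T\Psi$. Then
$$\begin{aligned}T\ln(1+\beta V_{t+T})&\le\ln\det\big(I+C_t(M+\bar M)\big)\\&=\ln\det(I+C_t\bar M)+\ln\det\big(I+\beta\Psi(C_t^{-1}+\bar M)^{-1}\Psi^T\big)\\&\le\beta mV(1+\ln r_t)+T\ln(1+\beta V),\end{aligned}$$
where the last step uses Hadamard's inequality. By (A15), $\beta V_{t+T}\lesssim1$. The mean value theorem gives
$$r_{t+T}\le1+C_4\frac mT(1+\ln r_t).\tag{A16}$$

For an initial bound, note that $\bar M\preceq\operatorname{tr}(C_t\bar M)\,C_t^{-1}$. This implies $V\ge V_t/(1+\beta mV_t)$, and hence $r_{4m}\lesssim m$.

While $r_t$ exceeds a large constant, (A16) with $T=\lceil m/\sqrt{r_t}\rceil$ at least halves it. There are $O(\ln(2m))$ such blocks, and their lengths sum to $O(m)$ by a geometric series. A final block of length $O(m/\epsilon)$ gives $r_t\le1+\epsilon$.

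In both cases, the number of steps is bounded independently of the strategy. Taking the infimum over strategies proves the theorem. $\square$

## Appendix C. Proof of Theorem 2

**Proof.** We use a spectral-measure bound of the kind studied in [19]:
$$\sum_{0<\lambda_i\le\lambda}\phi_i(y)^2\le2\sqrt\lambda.\tag{A17}$$
If the sum is nonzero, it equals $g(y)^2$ for a unit vector $g$ in the span of these eigenvectors, with $g(y)>0$. Since $g\perp\mathbf1$, a simple path leads from $y$ to a vertex where $g\le0$. Sum the inequality $\big|a|a|-b|b|\big|\le|a-b|(|a|+|b|)$ along this path. Cauchy–Schwarz gives $g(y)^2\le2\sqrt{g^TLg}\le2\sqrt\lambda$, as claimed.

Rescale the signal and noise so that $\gamma=1$. Put $h_i=(\alpha+\lambda_i^{2n})^{-1}$ and $\theta=1-1/(4n)$. Constants may now depend on $d$. Since $m$ samples change the covariance by rank at most $m$,
$$NE_m^*\ge\sum_{i>m}h_i\ge\max\{mh_{2m},\,Nh_N/2\}.\tag{A18}$$
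Measuring the first $2m$ Fourier coefficients and using (A17) gives
$$\delta_{2m}\le\max_y\sum_{i>2m}h_i\phi_i(y)^2\le\int_0^{h_{2m}}\min\{1,2u^{-1/(4n)}\}\,du\lesssim\min\{h_{2m},h_{2m}^\theta\}.$$
Recall that $\lambda_N\le2d$. If $\alpha\ge1$, then $h_{2m}\lesssim h_N\lesssim E_m^*$. If $\alpha<1$, then (A18) gives $E_m^*\gtrsim1$ and
$$h_{2m}^\theta\le(NE_m^*/m)^\theta\lesssim(N/m)^\theta E_m^*.$$
In either case, $\delta_{2m}\lesssim(N/m)^\theta E_m^*$. Corollary 1 and $E_{4m}\le V_{4m}$ complete the proof. $\square$

## Appendix D. Proof of Theorem 3

**Proof.** Take $\ell\ge\eta^{-2n}$ and large in terms of $n$. Then $r\le\min\{\ell,2\eta\ell\}$ and $S\ge\ell^2$. Implied constants below are independent of $\eta$, $T$ and $\ell$.

*The spectrum.* For a vector $g$, let $\bar g_i$ be its mean on $\mathcal X_i$. The expander gap and Cauchy–Schwarz along the paths give
$$\sum_{i=0}^3\sum_{y\in\mathcal P_i}(g(y)-\bar g_i)^2\lesssim\ell^2\,g^TLg,\tag{A19}$$
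$$g(y)^2\lesssim\|g\|_2^2/S+r\,g^TLg\qquad(y\notin\mathcal P_0).\tag{A20}$$
By (A19), $\lambda_5\gtrsim\ell^{-2}$. Vectors that are constant on each of $\mathcal P_0,\mathcal X_1,\mathcal X_2,\mathcal X_3$ and linear along the connecting paths show that $\lambda_4\lesssim1/(rS)$.

*Vertices outside $\mathcal P_0$ have small variance.* Let $y\notin\mathcal P_0$. By (A20), the first four eigenvectors contribute $\lesssim1/(\alpha S)=\eta^{2n}\ell^{4n-1}$ to $K(y,y)$. For the others, (A17), (A20) and $\lambda_5\gtrsim1/S$ give
$$\sum_{i\ge5,\ \lambda_i\le\lambda}\phi_i(y)^2\lesssim\min\{r\lambda,\sqrt\lambda\}\le r^{1/2}\lambda^{3/4}.$$
Their contribution is therefore
$$\lesssim\int_0^{C\ell^{4n}}r^{1/2}u^{-3/(8n)}\,du\lesssim\eta^{1/2}\ell^{4n-1}.$$
Hence $C_t(y,y)\le K(y,y)\lesssim\eta^{1/2}\ell^{4n-1}$ for all $t$.

*Some path in $\mathcal P_0$ has large variance.* For $t<T$, one of its $T$ paths contains no sample. On that path, let $g$ be a fixed smooth bump dilated to length $\ell$, supported in the middle half and equal to one at a central vertex $y$. Set $g=0$ elsewhere.

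With $k=\lfloor2n\rfloor+1$, we have $\|g\|_2^2\lesssim\ell$ and $\|L^kg\|_2^2\lesssim\ell^{1-4k}$. Hölder's inequality in the eigenbasis gives $g^TL^{2n}g\lesssim\ell^{1-4n}$. Also, $\alpha\ell\le\ell^{1-4n}$. Since $g$ vanishes at every sample,
$$V_t\ge\frac{g(y)^2}{g^TC_t^{-1}g}=\frac1{g^TK^{-1}g}\gtrsim\ell^{4n-1}.$$
For $\eta$ small in terms of $n$ and $\kappa$, condition (7) thus forces $s_2,\dots,s_T\in\mathcal P_0$.

*The remaining error is large.* Two of the other three parts, say $\mathcal P_1$ and $\mathcal P_2$, are never sampled. The vectors that change sign when these parts are exchanged form an $L$-invariant space, and they vanish outside $\mathcal P_1\cup\mathcal P_2$.

The vector equal to $1$ on $\mathcal X_1$ and $-1$ on $\mathcal X_2$, interpolated linearly along their paths, has Rayleigh quotient at most $1/(rS)$. This space therefore contains an eigenvector of $L$ with eigenvalue at most $1/(rS)$. It vanishes at all samples, so it is also an eigenvector of $C_T$. Since $n\ge1/2$, Equation (10) gives $(rS)^{-2n}\le\alpha$. Consequently,
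$$E_T\ge\frac1{2\alpha N}\gtrsim\eta^{2n}\ell^{4n-1}\gtrsim\eta^{2n}(N/T)^{1-1/(4n)}.$$

*Four samples suffice.* Sample one uniformly random vertex in each $\mathcal P_i$, and use its observed value throughout that part. Let $\Pi$ project onto the vectors that are constant on each part. The total expected squared error is $2\mathbb E\|(I-\Pi)f\|_2^2+N$. By (A19),
$$\mathbb E\|(I-\Pi)f\|_2^2\lesssim\frac{\ell^2\lambda_4}\alpha+\sum_{i\ge5}\lambda_i^{-2n}.$$
The first term is $\lesssim\ell^{4n}$. The indices $5\le i\le T+7$ contribute $\lesssim T\ell^{4n}$.

For the other indices, delete all edges joining a path to an expander. This can only lower the eigenvalues, and it leaves four expanders and $T+3$ paths. The $j$-th nonzero eigenvalue of each path is at least $4j^2/\ell^2$. The remaining sum is therefore $\lesssim S+T\ell^{4n}$. The total error is $\lesssim N$, so $E_4^*\lesssim1$. $\square$

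## References

1. Shuman, D.I.; Narang, S.K.; Frossard, P.; Ortega, A.; Vandergheynst, P. The emerging field of signal processing on graphs. *IEEE Signal Process. Mag.* **2013**, *30*, 83–98.
2. Chen, S.; Varma, R.; Sandryhaila, A.; Kovačević, J. Discrete signal processing on graphs: Sampling theory. *IEEE Trans. Signal Process.* **2015**, *63*, 6510–6523.
3. Anis, A.; Gadde, A.; Ortega, A. Efficient sampling set selection for bandlimited graph signals using graph spectral proxies. *IEEE Trans. Signal Process.* **2016**, *64*, 3775–3789.
4. Lin, S.; Xu, K.; Feng, H.; Hu, B. Sequential sampling and estimation of approximately bandlimited graph signals. *Sensors* **2021**, *21*, 1460.
5. Mahalanabis, S.; Štefankovič, D. Subset selection for Gaussian Markov random fields. *arXiv* **2012**, arXiv:1209.5991.
6. Ma, Y.; Garnett, R.; Schneider, J. Submodularity in batch active learning and survey problems on Gaussian random fields. *arXiv* **2012**, arXiv:1209.3694.
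7. Chamon, L.F.O.; Ribeiro, A. Greedy sampling of graph signals. *IEEE Trans. Signal Process.* **2018**, *66*, 34–47.
8. Binev, P.; Cohen, A.; Dahmen, W.; DeVore, R.; Petrova, G.; Wojtaszczyk, P. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* **2011**, *43*, 1457–1472.
9. DeVore, R.; Petrova, G.; Wojtaszczyk, P. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* **2013**, *37*, 455–466.
10. Santin, G.; Haasdonk, B. Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. *Dolomites Res. Notes Approx.* **2017**, *10*, 68–78.
11. Neumayer, S.; Pozharska, K.; Ullrich, T. Greedy sampling designs via reduced basis methods: Optimal recovery in the uniform norm. *arXiv* **2026**, arXiv:2609.01578.
12. Gilles, M.A. Convergence rates for pivoted QR and LU. *arXiv* **2026**, arXiv:2607.26863.
13. Neumayer, S.; Ullrich, T. A sharp bound for sampling widths in the uniform norm: Kernel D-optimal designs and oversampling. *arXiv* **2026**, arXiv:2609.15556.
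14. Çivril, A.; Magdon-Ismail, M. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theor. Comput. Sci.* **2009**, *410*, 4801–4811.
15. Bollobás, B. The isoperimetric number of random regular graphs. *Eur. J. Comb.* **1988**, *9*, 241–244.
16. Lewis, D.R. Finite dimensional subspaces of $L_p$. *Studia Math.* **1978**, *63*, 207–212.
17. Lieb, E.H. The classical limit of quantum spin systems. *Commun. Math. Phys.* **1973**, *31*, 327–340.
18. Kiefer, J.; Wolfowitz, J. The equivalence of two extremum problems. *Can. J. Math.* **1960**, *12*, 363–366.
19. Lyons, R.; Oveis Gharan, S. Sharp bounds on random walk eigenvalues via spectral embedding. *Int. Math. Res. Not.* **2018**, *2018*, 7555–7605.
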